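\documentclass[11pt,onecolumn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Which Stochastic Network Calculi Exist?\\ A Classification of Their Rates on Markov-Modulated Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many traffic models have been proposed to give stochastic network calculus its basic closure properties. This paper asks what any such model can achieve. A calculus is represented by the least long-term rate that it assigns to each stationary discrete-time flow. We assume that this rate respects deterministic bounds, is subadditive, and suffices for a finite backlog. We also assume that it does not increase across any underloaded shared server with a constant-rate service curve. For flows modulated by a finite irreducible Markov chain, these rules leave very little freedom. (i) If they are required for independent flows, there is a single $\theta\in[0,\infty]$ such that every flow with all exponential moments is assigned exactly its {\em effective bandwidth} at $\theta$. (ii) If they are required for dependent flows too, there are two possibilities. Either every flow is assigned its sustained peak rate, or every flow is assigned its mean rate or infinity, according to whether its one-slot tail lies in a fixed class. We characterize the classes that occur. Each is realized by a variant of Jiang's maximum-backlog-centric model whose bounding function grows linearly with the time horizon. The proof uses the bursts of one flow, and a network of three servers, to produce a flow that dominates another.
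\end{abstract}

\section{Introduction}\label{s1}

Network calculus derives service guarantees for a network from descriptions of its parts. In the deterministic theory \cite{Cruz,NetCal}, a flow is described by an arrival curve and a server by a service curve. For random traffic, the choice of description is itself a central problem. Jiang \cite{Jiang} put this problem in a definite form by asking for a traffic model and a server model with five properties:
\begin{itemize}
\item[(P.1)] {\bf (Superposition)} The traffic model covers sums of flows.
\item[(P.2)] {\bf (Concatenation)} The server model covers servers in series.
\item[(P.3)] {\bf (Output)} The traffic model covers departures.
\item[(P.4)] {\bf (Per-flow service)} The server model covers the service left by cross traffic.
\item[(P.5)] {\bf (Guarantees)} The two models yield backlog and delay bounds.
\end{itemize}
He asked for them both in the {\em general case}, where the processes may be dependent, and in the {\em independent case}. His answer was the maximum-backlog-centric (m.b.c) stochastic arrival curve. Ciucu and Schmitt \cite{CS} later showed that this model is quasi-deterministic on stationary ergodic traffic, so it gives such traffic no statistical gain. Other models do give a gain. They include exponentially and stochastically bounded burstiness \cite{YS,SS,gSBB,CBL}, moment generating functions \cite{Chang94,Fidler}, and heavy-tailed envelopes \cite{LBC}.

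These works study particular models. They leave open whether some different model could do better. For example, could one calculus allow arbitrary dependence and still assign an on-off source a rate strictly between its mean and its peak? In the independent case, is effective bandwidth one convenient choice among many, or is it forced?

We answer these questions for all traffic models that obey four rules on long-term rates. The rules are stated in Definition \ref{d_calc}. They express (P.1), (P.3)--(P.5), and the fact that an arrival curve is an upper bound. They mention no bounding function and no stochastic server model. Write $\Phi(A)$ for the least rate assigned to a flow $A$, and call a flow {\em Markov} if it is modulated by a finite irreducible Markov chain and has finite mean.

First, we prove that effective bandwidth is forced (Theorem \ref{t_eb}). Every calculus has a parameter $\theta\in[0,\infty]$ such that
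\[
\Phi(A)=\lim_{t\to\infty}\frac{1}{\theta t}\log Ee^{\theta A(0,t)}
\]
for every Markov flow with all exponential moments. The values $0$ and $\infty$ stand for the mean rate and the sustained peak rate. The rate assigned to one Bernoulli flow therefore determines the rates of all these flows. A Markov flow with a regularly varying tail is assigned its mean rate or infinity (Theorem \ref{t_heavy}).

Second, we determine all general case calculi on Markov flows (Theorem \ref{t_gen}). Only $\theta=\infty$ and $\theta=0$ are possible. When $\theta=0$, the only remaining choice is a class of acceptable one-slot tails, and we give a necessary and sufficient condition on that class.

Third, we realize all these possibilities. For $0<\theta<\infty$ the known moment generating function calculus does so. Every general case possibility is obtained from the m.b.c model by replacing its bounding function with $h(x)+tf(x)$, where $t$ is the time horizon. Jiang's model is the case $f=0$.

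The results concern long-term rates and acceptable tails, in discrete time and in steady state. They do not rank the constants in competing bounds. As in \cite{Jiang}, the output rule applies to every departure process allowed by a service curve, even one that depends on future arrivals.

Section \ref{s2} gives the model and preliminary results. Section \ref{s3} proves the comparison theorem on which the classification rests. Sections \ref{s4} and \ref{s5} treat the independent case and the general case, and Section \ref{s6} concludes.

\section{Network Model and Preliminaries}\label{s2}

\subsection{Network Model and Notation}

Time runs over all integers. A {\em flow} $A$ is a stationary sequence of batches $a(t)\in[0,\infty)$, and $A(s,t)=\sum_{s<u\le t}a(u)$. We write $m_A=Ea(0)$ for its mean and $\bar F_A(x)=P\{a(0)>x\}$ for its {\em tail}. The flow with $a(t)\equiv r$ is denoted by $[r]$. The virtual backlog and the maximum virtual backlog at rate $r$ are
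\[
W_{A,r}(t)=\sup_{s\le t}[A(s,t)-r(t-s)],\qquad
M_{A,r}(t)=\max_{0\le u\le s\le t}[A(u,s)-r(s-u)].
\]
For a non-negative sequence $X$ and $\eps>0$, put $X^\eps(t)=\sup_{u\le t}[X(u)-\eps(t-u)]$. Then $(X^\eps)^\eps=X^\eps$ and
\begin{equation}\label{e_rec}
X^\eps(t)=\max\{X(t),\,X^\eps(t-1)-\eps\}.
\end{equation}
The set of non-increasing functions from $[0,\infty)$ to $[0,\infty)$ is $\bar{\mathcal F}$. The symbol $O(\cdot)$ refers to $x\to\infty$. We use two elementary facts repeatedly: $1-(1-p)^n\ge np/2$ when $np\le1$, and $xf(x)\to0$ when $f\in\bar{\mathcal F}$ is integrable.

A lossless server offers the service curve $Ct$ to the aggregate $A_1+A_2$ exactly when its total backlog never exceeds $W_{A_1+A_2,C}$. This motivates the following definition.

\begin{definition}\label{d_out}
A flow $A_1^*$ is an {\em output of $A_1$ from a server of rate $C$ shared with $A_2$} if
\[
A_1^*(s,t)=A_1(s,t)+B(s)-B(t),\qquad 0\le B(t)\le W_{A_1+A_2,C}(t),
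\]
for a finite backlog process $B$ that is jointly stationary with $A_1$ and $A_2$.
\end{definition}

\begin{definition}\label{d_calc}
A {\em calculus} assigns to each flow $A$ a number $\Phi(A)\in[0,\infty]$, depending only on its law, such that the following hold for jointly stationary flows.
\begin{itemize}
\item[(A.0)] $\Phi([r])\le r$. If $A'(s,t)\le A(s,t)+\sigma$ almost surely for a constant $\sigma$ and all $s\le t$, then $\Phi(A')\le\Phi(A)$.
\item[(A.1)] If $A_1$ and $A_2$ are independent, then $\Phi(A_1+A_2)\le\Phi(A_1)+\Phi(A_2)$.
\item[(A.2)] If $A_1$ and $A_2$ are independent and $\Phi(A_1)+\Phi(A_2)<C$, then $\Phi(A_1^*)\le\Phi(A_1)$ for every output $A_1^*$ of $A_1$ from a server of rate $C$ shared with $A_2$.
\item[(A.3)] If $\Phi(A)<C$, then $W_{A,C}(0)<\infty$ almost surely.
\end{itemize}
It is a {\em general case calculus} if (A.1) and (A.2) hold without independence.
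\end{definition}

Given a traffic model, one takes $\Phi(A)$ to be the infimum of the long-term rates of the arrival curves that it gives to $A$. Then (A.1) is the rate part of (P.1), and (A.3) is a weak form of (P.5). Rule (A.2) is (P.4) followed by (P.3), applied to a deterministic server. It holds whenever the usual leftover curve $\beta-\alpha_2$ and output curve $\alpha_1\oslash(\beta-\alpha_2)$ are valid up to arbitrarily small corrections of rate. We shall not need (P.2).

\subsection{Markov Flows}

A {\em Markov flow} is driven by a stationary irreducible Markov chain $J$ with a finite number $d$ of states. Given $J$, the batches are independent. The law of $a(t)$ depends only on $J(t)$ and has finite mean. The case $d=1$ is an i.i.d.\ flow. We write $\pi_A$ for the least stationary probability of a state. The time reversal $\hat A$, with batches $a(-t)$, is again a Markov flow. By (A.3) and the ergodic theorem, every calculus satisfies
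\begin{equation}\label{e_mean}
\Phi(A)\ge m_A\quad\text{for every Markov flow }A.
\end{equation}

For $0<\theta<\infty$, the {\em effective bandwidth} is $\rho_A(\theta)=\lim_t(\theta t)^{-1}\log Ee^{\theta A(0,t)}$. We put $\rho_A(0)=m_A$ and call $\rho_A(\infty)=\sup_\theta\rho_A(\theta)$ the {\em sustained peak rate}. Note that $\rho_{\hat A}=\rho_A$.

It is standard that $e^{\theta\rho_A(\theta)}$ is the spectral radius of the transition matrix with column $j$ multiplied by $E[e^{\theta a(0)}\mid J(0)=j]$, and is infinite if one of these factors is \cite{Chang00,DZ}. Hence $\rho_A$ is non-decreasing and, by monotone convergence, left-continuous. It is right-continuous at $\theta\ge0$ if $Ee^{\theta'a(0)}<\infty$ for some $\theta'>\theta$.

For $r>m_A$, the {\em length} and {\em height} of the excursion started at time $s$ are
\[
L(s)=\min\{k\ge1:A(s,s+k)\le rk\},\qquad H(s)=\max_{0\le k<L(s)}[A(s,s+k)-rk].
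\]
The {\em overflow function} is $\nu_{A,r}(x)=P\{H(0)>x\}$. It is non-increasing in both $r$ and $x$.

\begin{lemma}\label{l_basic}
Let $A$ be a Markov flow, $r>m_A$, $x\ge0$ and $0<\theta<\infty$.
\begin{itemize}
\item[(i)] $EL(0)<\infty$, the function $\nu_{A,r}$ is integrable, and $\bar F_A(x+r)\le\nu_{A,r}(x)$.
\item[(ii)] $P\{M_{A,r}(t)>x\}\le t\,\nu_{A,r}(x)$.
\item[(iii)] Almost surely, $W_{A,r}$ is finite and $W_{A,r}(-t)/t\to0$ as $t\to\infty$.
\item[(iv)] If $\rho_A(\theta)<r$, then $\nu_{A,r}(x)=O(e^{-\theta x})$. If $\rho_A(\theta)>r$, then $\nu_{A,r}(x)\ge e^{-\theta x}$ for all large $x$.
\item[(v)] Every calculus satisfies $\Phi(A)\le\rho_A(\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $L=L(0)$. The Poisson equation of the chain gives a function $\phi$ for which $A(0,k)-m_Ak+\phi(J(k))$ is a martingale. Since $A(0,L\wedge k)\ge r(L\wedge k)-r$, optional stopping yields $(r-m_A)E(L\wedge k)\le r+2\max|\phi|$. Thus $EL<\infty$. Also $H(0)\le A(0,L)\le rL$, and $a(1)>x+r$ implies $H(0)>x$.

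(ii) Suppose $A(u,s)-r(s-u)>x$ for some $0\le u\le s\le t$. The last minimizer $u'$ of $v\mapsto A(0,v)-rv$ on $[0,s]$ satisfies $u'<t$ and $H(u')>x$. Take the union over $u'$.

(iii) Let $0<\eta<r-m_A$. For all large $v$ we have $|A(-v,0)-m_Av|\le\eta v$. For large $t$ this gives $W_{A,r}(-t)\le\sup_{v\ge t}[\eta(v+t)-(r-m_A)(v-t)]=2\eta t$.

(iv) The first claim follows from $\nu_{A,r}(x)\le e^{-\theta x}\sum_kEe^{\theta(A(0,k)-rk)}$. For the second, cap the batches at a level so high that the capped flow $\tilde A$ still has $\tilde\rho=\rho_{\tilde A}(\theta)>r$. Its limiting logarithmic moment generating function $\Lambda$ is finite and differentiable on $\mathbb R$, and $v=\Lambda'(\theta)\ge\tilde\rho$. The G\"artner--Ellis theorem \cite{DZ} gives, for every $\eta>0$ and all large $t$,
\[
P\{A(0,t)>(v-\eta)t\}\ge e^{-t[\theta(v-\tilde\rho)+\eta]}.
\]
Choose $\eta$ so that $\theta(v-\tilde\rho)+\eta<\theta(v-\eta-r)$. Take $t=\lceil x/(v-\eta-r)\rceil$ and apply (ii).

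(v) Assume $\rho_A(\infty)<\infty$, and let $\bar a_j$ be the essential supremum of the batch in state $j$. Repeating a cycle of the chain for $t$ slots with nearly maximal batches has probability at least $e^{-O(t)}$. So the average of $\bar a_j$ along any cycle is at most $\rho_A(\infty)$. Every path splits into cycles and at most $d$ other steps. Hence $A(s,t)\le\rho_A(\infty)(t-s)+d\max_j\bar a_j$, and (A.0) applies.
\end{proof}

\subsection{Trials}\label{s_trials}

Fix a Markov flow $A$ and numbers $c,\delta>0$ with $c-\delta>m_A$. To {\em restart} at a stopping time means to wait for an independent number of slots, uniform on $\{0,\dots,d-1\}$. By irreducibility, there is $\kappa\in(0,1/2]$ such that the chain is then in each state with conditional probability at least $\kappa$, given the history before the wait. Any event concerning the subsequent batches therefore has conditional probability at least $\kappa$ times its stationary probability.

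A {\em trial} is a restart followed by one excursion at rate $c$. We run trials one after another from time $0$. Trial $i$ begins at the {\em epoch} $T_{i-1}$, where $0=T_0<T_1<\cdots$, and its excursion has height $H_i$. Thus
\begin{equation}\label{e_trial}
P\{H_i>x\mid\text{history up to }T_{i-1}\}\ge\kappa\,\nu_{A,c}(x).
\end{equation}
Fix an integer $G\ge(cd+1)/\delta$. Trials can be very long, but the next lemma shows that a shortage of trials is itself a burst.

\begin{lemma}\label{l_trial}
Let $y\ge1$, $\ell=G\lceil y\rceil$, and let $p\ge0$ be an integer. Suppose that $[p,p+\ell)$ contains fewer than $\lceil y\rceil$ epochs, or contains an epoch $T_{i-1}$ with $H_i>y$. Then there are $0\le s\le u$ with $p\le u\le p+2\ell$ and $A(s,u)-(c-\delta)(u-s)\ge y$.
\end{lemma}

\begin{proof}
On any initial part of a trial, including the whole trial, the arrivals are at least $c$ times the length minus $cd$. In the first case, let $s$ be the last epoch not after $p$, and let $u=p+\ell$. The epochs cut $[s,u]$ into at most $\lceil y\rceil$ such parts. Hence $A(s,u)-(c-\delta)(u-s)\ge\delta\ell-cd\lceil y\rceil\ge y$.

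In the second case, let $s$ be the start of the excursion. If its peak occurs by time $s+\lceil y/\delta\rceil$, let $u$ be the time of the peak. Otherwise let $u=s+\lceil y/\delta\rceil$, where $A(s,u)>c(u-s)$. Either choice gives the inequality. Since $c>\delta$, we have $d+y/\delta\le\ell$, and so $u\le p+2\ell$.
\end{proof}

\section{A Comparison Theorem}\label{s3}

The following theorem says that a calculus which accepts one Markov flow must accept every Markov flow whose overflows are sufficiently rarer.

\begin{theorem}\label{t_comp}
{\bf (Comparison)} Let $\Phi$ be a calculus and $A$ a Markov flow with $\Phi(A)<c$. There is $\kappa_1>0$, depending only on $\Phi$, $A$ and $c$, with the following property. If $A'$ is a Markov flow, $r>m_{A'}$, $\lambda>1$, and
\begin{equation}\label{e_hyp}
\nu_{\hat A',r}(x)\le\kappa_1\,\pi_{A'}\,\nu_{A,c}(\lambda x)\quad\text{for all large }x,
\end{equation}
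then $\Phi(A')\le r$.
\end{theorem}

\subsection{The Difficulty}

No formula for $\Phi$ is available, and no continuity. To bound $\Phi(A')$ we must build, by the allowed operations, a flow that dominates $A'$ on every time interval with probability one. A single missed burst would spoil the argument. We first couple the two flows so that every large burst of $A'$ is preceded by a larger burst of $A$, at a distance proportional to its size. We then use three servers to store data during the bursts of $A$ and release it when $A'$ needs it.

Throughout this section, choose $\delta>0$ with $\Phi(A)<c-\delta$. By (\ref{e_mean}), Section \ref{s_trials} applies, and we set $\kappa_1=\kappa/G$. Fix $\gamma>0$ and put
\[
R=r+2\gamma,\quad \mu=\lambda^{1/8},\quad W=W_{A,c-\delta},\quad
Z(t)=\sup_{v\ge t}[A'(t,v)-(r+\gamma)(v-t)].
\]

\begin{definition}
Given positive constants $K_1,K_2,b$, a time $t$ is {\em covered} if $Z(t)\le b$, or if there are a number $y\ge Z(t)$ and a time $u\ge0$ with
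\begin{equation}\label{e_cover}
W(u)\ge\mu^4y,\qquad K_1y\le t-u\le K_2y.
\end{equation}
\end{definition}

\subsection{Coupling the Bursts}

\begin{lemma}\label{l_couple}
Assume (\ref{e_hyp}). For every $K_1>0$ there are constants $K_2,b$ and a coupling of $A$ and $A'$, not necessarily jointly stationary, under which almost surely all sufficiently large times are covered.
\end{lemma}

\begin{proof}
For $k\ge0$ define
\[
x_k=\lambda^{k/2},\qquad \ell_k=G\lceil x_k\rceil,\qquad q_k=\frac{1-\kappa\nu_{A,c}(x_k)}{1-\kappa\nu_{A,c}(x_{k+1})}.
\]
Then $x_k\le\ell_k\le2Gx_k$ and $\prod_{i\ge k}q_i=1-\kappa\nu_{A,c}(x_k)$. The {\em blocks} of level $k$ are the intervals $I_{k,j}=[j\ell_k,(j+1)\ell_k)$, $j\ge0$.

{\em Step 1: independent bits from $A$.} Consider independent bits $\xi_k$ with $P\{\xi_k=0\}=q_k$. The probability that some bit of index at least $k$ equals one is $\kappa\nu_{A,c}(x_k)$. By (\ref{e_trial}), monotone coupling lets us attach to trial $i$ a copy $(\xi_{i,k})_k$ of this sequence such that $\xi_{i,k}=1$ implies $H_i>x_k$. The copy is independent of the history before that trial, including all earlier bits.

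Give each block $I_{k,j}$ exactly $\lceil x_k\rceil$ cells. If $T_{i-1}$ is the $n$th epoch in the block and $n\le\lceil x_k\rceil$, write $\xi_{i,k}$ in its $n$th cell. Fill every remaining cell of level $k$ with a fresh independent copy of $\xi_k$.

The contents of all cells are independent, by Doob's optional skipping argument \cite{Doob}. Indeed, choose finitely many cells and, for each, a function of one bit with mean one. The destination of $\xi_{i,k}$ is known before trial $i$. So the product of these functions over the cells filled by the first $i$ trials is a martingale with mean one. It is constant after a bounded number of trials, because $T_i\ge i$. The fresh bits do not change the mean. This proves independence.

Let $\zeta_{k,j}$ be the largest bit in the cells of $I_{k,j}$. These variables are independent, and $P\{\zeta_{k,j}=0\}=q_k^{\lceil x_k\rceil}$. If $\zeta_{k,j}=1$, the block has too few epochs or begins a trial of height above $x_k$. Lemma \ref{l_trial} gives
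\begin{equation}\label{e_open}
\zeta_{k,j}=1\quad\Longrightarrow\quad W(u)\ge x_k\ \text{ for some }u\in[j\ell_k,(j+2)\ell_k].
\end{equation}

{\em Step 2: independent marks.} For $v\ge0$ and $k\ge0$, take independent bits $\eta_{v,k}$ with $P\{\eta_{v,k}=0\}=q_k^{1/G}$. Let $X(v)$ be the largest $x_{k+1}$ with $\eta_{v,k}=1$, and let $X(v)=1$ if there is none. The $X(v)$ are i.i.d. For $x_k\le x<x_{k+1}$ we have $P\{X(v)>x\}=1-(1-\kappa\nu_{A,c}(x_k))^{1/G}$. Hence
\begin{equation}\label{e_marks}
\kappa_1\nu_{A,c}(x)\le P\{X(v)>x\}\le\nu_{A,c}(x/\sqrt\lambda),\qquad x\ge1.
\end{equation}
In particular $EX(v)<\infty$, so $X(v)/v\to0$ almost surely.

Fix an integer $p\ge K_1+2+1/\gamma$. The array $(\max_{v\in I_{k,j+p}}\eta_{v,k})_{k,j\ge0}$ has the same law as $(\zeta_{k,j})$. We couple $A$ with the bits $\eta$ so that the two arrays are equal.

{\em Step 3: the marks dominate the bursts of $A'$.} Since $r>m_{A'}$, the supremum defining $Z(t)$ is attained, and $Z$ vanishes at a maximizer. Let $e(t)$ be the first $v\ge t$ with $Z(v)=0$. The recursion $Z(t)=(Z(t+1)+a'(t+1)-r-\gamma)^+$ gives
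\[
Z(t)=A'(t,e(t))-(r+\gamma)(e(t)-t).
\]
If $Z(v)=0$, put $D(v)=\sup\{A'(t,v)-r(v-t):e(t)=v\}$. Otherwise put $D(v)=0$. Then
\begin{equation}\label{e_D}
Z(t)+\gamma(e(t)-t)\le D(e(t)).
\end{equation}

If $e(t)=v$, then $A'(u,v)-r(v-u)\ge Z(u)>0$ for $t\le u<v$. So $D(v)$ is at most the height of the excursion at rate $r$ of the reversed sequence $a'(v),a'(v-1),\dots$. Given the states and batches after time $v$, this height exceeds $x$ with probability at most $\nu_{\hat A',r}(x)/\pi_{A'}$. Those states and batches determine whether $Z(v)=0$. If it is zero, they also determine every $D(w)$ with $w>v$. Therefore
\[
P\{D(v)>x\mid D(w),\,w>v\}\le\nu_{\hat A',r}(x)/\pi_{A'}.
\]
By (\ref{e_hyp}) and (\ref{e_marks}), the right side is at most $P\{X(v)>\lambda x\}$ for all $x\ge b$, for some $b\ge1$. Successive quantile couplings, from $v=n$ down to $v=0$, now give
\begin{equation}\label{e_DX}
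D(v)\le\max\{b,X(v)/\lambda\}
\end{equation}
for $0\le v\le n$. The marginal laws are fixed, so a weak limit as $n\to\infty$ gives (\ref{e_DX}) for all $v\ge0$. We join this coupling with that of Step 2 along their common marginal $X$, and then sample $A'$ given $D$.

{\em Step 4: covering.} Take $t$ so large that $2pGX(v)\le v$ for all $v\ge t$, and suppose $Z(t)>b$. Put $v=e(t)$ and $y=X(v)/\lambda$. By (\ref{e_D}) and (\ref{e_DX}), $Z(t)+\gamma(v-t)\le y$. In particular $X(v)>1$, so $X(v)=x_{k+1}$ for some $k$ with $\eta_{v,k}=1$, and $x_k=\mu^4y$.

Since $v\ge p\ell_k$, we have $v\in I_{k,j+p}$ for some $j\ge0$. Thus $\zeta_{k,j}=1$. Take $u$ from (\ref{e_open}). As $0\le v-t\le\ell_k/\gamma$,
\[
K_1y\le(p-2-1/\gamma)\ell_k\le t-u\le(p+1)\ell_k\le2G(p+1)\mu^4y.
\]
This is (\ref{e_cover}) with $K_2=2G(p+1)\mu^4$.
\end{proof}

\subsection{A Network of Three Servers}

In the next lemma, $B_1$ is the backlog of a fast constant flow that shares a server with $A$. Its output is the cross traffic at a second server, where the flow $[R]$ has backlog $B_2$. That flow then crosses a third server, and $N^+$ is its total backlog in the last two servers. The lemma is a statement about single sample paths.

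\begin{lemma}\label{l_net}
There are constants $R_0,K_1>0$, depending only on $c,\gamma,\mu$, with the following property. For every $K_2>0$ and $b\ge R_0$ there is $\eps>0$ such that, on any sample path on which every $t\ge0$ is covered, there are sequences $B_1,B_2,N$ that vanish for $t\le0$ and satisfy, for $t\ge1$,
\begin{align}
&0\le B_1(t)\le W(t), && B_1(t)\le B_1(t-1)+R_0,\label{e_n1}\\
&0\le B_2(t)\le B_1^\eps(t)-B_1(t), && B_2(t)\le B_2(t-1)+R,\label{e_n2}\\
&B_2(t)\le N^+(t)\le B_2^\eps(t), && -b\le N(t)\le N(t-1)+R-a'(t).\label{e_n3}
\end{align}
\end{lemma}

\begin{proof}
Choose the constants in the following order:
\[
K_0=\frac{2\mu}{\mu-1},\quad R_0=\max\Big\{\gamma,\frac{2cK_0}{\mu-1}\Big\},\quad
\Gamma=1+\Big\lceil\frac{6R_0}{\gamma}\Big\rceil,\quad K_1=\frac{12\mu^2(\Gamma+2)K_0}{\gamma}.
\]
Then take $\eps>0$ with
\begin{equation}\label{e_eps}
\eps(4\Gamma/R_0+K_2)\le1-1/\mu,\qquad \eps\Gamma(1+2\mu)\le\gamma/12.
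\end{equation}
Put $z_k=R_0\mu^k$ and $n_k=\lceil\mu^k\rceil$. Thus $\mu^k\le n_k\le2\mu^k$ and $n_1+\dots+n_k\le K_0\mu^k$.

{\em Step 1: the first server.} It operates in stages, beginning with stage $0$ at time $0$. In stage $0$ we set $B_1=0$, and stage $1$ begins as soon as $W\ge z_2$.

Suppose that stage $k\ge1$ begins at time $\tau$. Set $B_1(\tau+i)=iz_k/n_k$ for $0\le i\le n_k$. For the rest of the stage, called its {\em pause}, set $B_1=0$. Stage $k+1$ begins at the first time in $[\tau+2n_k,\tau+\Gamma n_k]$ at which $W\ge z_{k+2}$. If there is no such time, stage $k$ {\em expires} at $\tau+\Gamma n_k$ and stage $0$ begins. A stage is {\em in progress} from its beginning until just before the next one begins.

The sequence $W$ falls by at most $c$ per slot. A stage $k\ge1$ begins with $W\ge z_{k+1}$, and $z_{k+1}-cn_k\ge z_k$. This gives (\ref{e_n1}).

We also have the following property for $k\ge1$ and $u\ge0$:
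\begin{equation}\label{e_climb}
W(u)\ge z_{k+2}\ \Longrightarrow\ \text{a stage}\ge k\text{ is in progress at some }u'\in[u,u+2K_0\mu^k].
\end{equation}
Indeed, $W\ge z_{k+1}$ throughout this interval by the choice of $R_0$. During it, each stage $i<k$ is therefore followed by stage $i+1$ within $2n_i$ slots, and stage $0$ ends immediately.

{\em Step 2: the other two servers.} Starting from zero values at $t\le0$, define
\begin{align*}
V(t)&=\min\{V(t-1)+R,\ B_1^\eps(t)-B_1(t)\}, &
\bar N(t)&=\max\{V(t),\ B_2^\eps(t-1)-\eps\},\\
N(t)&=\min\{N(t-1)+R-a'(t),\ \bar N(t)\}, &
B_2(t)&=\min\{N^+(t),\ V(t)\}.
\end{align*}
One may view $N$ as the content of a token bucket of variable size $\bar N$. The sequences $V$ and $N^+$ rise by at most $R$ per slot, so (\ref{e_n2}) holds. If $N^+(t)\le V(t)$, then $N^+(t)=B_2(t)$. Otherwise $N^+(t)\le B_2^\eps(t-1)-\eps$. This proves all of (\ref{e_n3}) except $N\ge-b$. Note also that $\bar N\ge B_2^\eps$.

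We show by induction on $t\ge0$ that
\begin{equation}\label{e_ind}
\bar N(t)\ge Z(t)-b.
\end{equation}
For $v\ge0$, let $s\in[0,v]$ be the last time with $N(s)=\bar N(s)$. If (\ref{e_ind}) holds at $s$, then
\begin{equation}\label{e_fill}
N(v)=\bar N(s)+R(v-s)-A'(s,v)\ge-b+\gamma(v-s).
\end{equation}
Hence (\ref{e_ind}) will complete the proof. Assume that it holds before time $t$.

{\em Step 3: a pause enlarges the bucket.} Suppose that $(w,w+q]$ consists of the first $q$ slots of the pause of a stage $j$, and that $w+q<t$. We claim that
\begin{equation}\label{e_charge}
b\le y'\le\min\{z_j-\eps q,\ \gamma q/6\}\quad\Longrightarrow\quad \bar N(t)\ge y'-\eps(t-w).
\end{equation}
Here $q\ge6$, so $i=\lfloor q/2\rfloor$ satisfies $\gamma i\ge2y'\ge y'+b$. We have $B_1^\eps-B_1\ge y'$ on $(w,w+q]$, and so $V\ge y'$ on $[w+i,w+2i]$. If $N=\bar N$ somewhere in the latter interval, then $N\ge y'$ there. If not, (\ref{e_fill}) gives $N(w+2i)\ge y'$. In both cases $B_2\ge y'$ at some time in $(w,t)$, which proves (\ref{e_charge}).

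{\em Step 4: the induction step.} Since $\bar N\ge0$, we may assume $Z(t)>b$. Take $y$ and $u$ from (\ref{e_cover}). It suffices to prove $\bar N(t)\ge y$. As $y>b\ge z_0$, there is $k\ge2$ with $z_{k-2}<y\le z_{k-1}$. Then $W(u)\ge z_{k+2}$, and we take $u'$ from (\ref{e_climb}). We have $u'<t$, because $t-u\ge K_1z_{k-2}>2K_0\mu^k$.

Case 1: some stage expires in $(u',t)$. The first such stage has index $j\ge k$. Its pause $(w,w+q]$ has $q=(\Gamma-1)n_j$, so $\gamma q/6\ge z_j$. Also $t-w\le K_2z_j+q$. By (\ref{e_eps}),
\[
(z_j-\eps q)-\eps(t-w)\ge z_j-2\eps\Gamma n_j-\eps K_2z_j\ge z_j/\mu\ge y.
\]
Thus (\ref{e_charge}) applies with $y'=z_j-\eps q$ and gives $\bar N(t)\ge y$.

Case 2: no stage expires in $(u',t)$. Let $j\ge k$ be the stage in progress at $t-1$. The stages since $u'$ have consecutive indices, so
\[
K_1y\le t-u\le2K_0\mu^k+\Gamma K_0\mu^j\le(\Gamma+2)K_0\mu^j.
\]
With $q=n_{j-1}$, this gives $y\le\gamma q/12$. Stage $j$ directly followed stage $j-1$, whose pause had at least $q$ slots. Let $(w,w+q]$ be the first $q$ of them. Then $w+q<t$ and $t-w\le\Gamma(n_{j-1}+n_j)\le\Gamma(1+2\mu)q$. Moreover, $z_{j-1}-\eps q\ge(\gamma/2-\eps)q\ge\gamma q/6$. Apply (\ref{e_charge}) to this pause with $y'=\gamma q/6$. By (\ref{e_eps}), we obtain $\bar N(t)\ge\gamma q/12\ge y$.
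\end{proof}

\subsection{Proof of Theorem \ref{t_comp}}

\begin{proof}
Take $R_0$ and $K_1$ from Lemma \ref{l_net}, and then $K_2$, $b$ and the coupling from Lemma \ref{l_couple}. We may increase $b$ so that $b\ge R_0$. Almost surely there is a time $t_1\ge0$ with $Z(t_1)=0$ after which every time is covered. Setting $a'(t)=0$ for $t\le t_1$ makes $Z$ vanish up to $t_1$ and leaves it unchanged afterwards. Apply Lemma \ref{l_net} to this modified path. For the original path, (\ref{e_n1})--(\ref{e_n3}) then hold at all $t>t_1$.

We now make the construction stationary. Average the law of the process
\[
(a,\ W,\ a',\ B_1,\ B_1^\eps,\ B_2,\ B_2^\eps,\ N)
\]
over its first $n$ time shifts. The last five coordinates lie between $-b$ and $W^\eps$, which is stationary and finite by Lemma \ref{l_basic}(iii). So the averages are tight, and any weak limit point is stationary. The laws of $(a,W)$ and of $a'$ are unchanged.

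Conditions (\ref{e_rec}) and (\ref{e_n1})--(\ref{e_n3}) are closed and involve two consecutive times. They therefore hold at all times in the limit. The fifth and seventh coordinates are still $B_1^\eps$ and $B_2^\eps$. To see this, iterate (\ref{e_rec}) $n$ times and note that a finite stationary process at time $t-n$, minus $\eps n$, tends to $-\infty$ in probability.

In this stationary realization, define
\begin{align*}
F_1(s,t)&=R_0(t-s)+B_1(s)-B_1(t),\\
F_2(s,t)&=R(t-s)+B_2(s)-B_2(t),\\
F_3(s,t)&=R(t-s)+N^+(s)-N^+(t).
\end{align*}
These are flows, by the right-hand conditions in (\ref{e_n1})--(\ref{e_n3}). We apply (A.2) three times. Each time one of the two flows is deterministic, so they are independent.
\begin{itemize}
\item By (\ref{e_n1}), $F_1$ is an output of $[R_0]$ from a server of rate $R_0+c-\delta$ shared with $A$. Hence $\Phi(F_1)\le R_0$.
\item We have $W_{[R]+F_1,\,R+R_0+\eps}=B_1^\eps-B_1$. By (\ref{e_n2}), $F_2$ is an output of $[R]$ from a server of rate $R+R_0+\eps$ shared with $F_1$. Hence $\Phi(F_2)\le R$.
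\item We have $W_{F_2,\,R+\eps}=B_2^\eps-B_2$. By (\ref{e_n3}), $F_3$ is an output of $F_2$ from a server of rate $R+\eps$ shared with $[0]$, with backlog $N^+-B_2$. Hence $\Phi(F_3)\le R$.
\end{itemize}
Finally, summing (\ref{e_n3}) gives $A'(s,t)\le R(t-s)+N(s)-N(t)\le F_3(s,t)+b$. By (A.0), $\Phi(A')\le r+2\gamma$. Let $\gamma\to0$.
\end{proof}

\section{Independent Case Analysis}\label{s4}

\subsection{Effective Bandwidth}

\begin{theorem}\label{t_eb}
{\bf (Effective bandwidth)} For every calculus $\Phi$ there is a unique $\theta\in[0,\infty]$ such that every Markov flow $A$ satisfies
\begin{equation}\label{e_eb}
\rho_A(\theta)\le\Phi(A)\le\rho_A(\theta+),
\end{equation}
where $\rho_A(\infty+)=\rho_A(\infty)$. In particular, $\Phi(A)=\rho_A(\theta)$ if $\theta=\infty$, or if $Ee^{\theta'a(0)}<\infty$ for some $\theta'>\theta$. Every $\theta\in[0,\infty]$ occurs.
\end{theorem}

\begin{proof}
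Let $\theta$ be the infimum of those $\vartheta\in(0,\infty)$ for which some Markov flow has $\Phi(A)<\rho_A(\vartheta)$, with $\inf\emptyset=\infty$. The lower bound in (\ref{e_eb}) follows from left-continuity if $\theta>0$, and from (\ref{e_mean}) if $\theta=0$. If $\theta=\infty$, the upper bound is Lemma \ref{l_basic}(v).

Now let $\theta<\theta'<\infty$. Choose $\vartheta\in(0,\theta')$, a Markov flow $A$ and a number $c$ with $\Phi(A)<c<\rho_A(\vartheta)$. Let $A'$ be any Markov flow, and let $r>\rho_{A'}(\theta')$. By Lemma \ref{l_basic}(iv), $\nu_{\hat A',r}(x)=O(e^{-\theta'x})$, while $\nu_{A,c}(x)\ge e^{-\vartheta x}$ for large $x$. So (\ref{e_hyp}) holds for any $\lambda\in(1,\theta'/\vartheta)$, and $\Phi(A')\le r$. This proves the upper bound.

The parameter is unique because $\rho_A$ is continuous and strictly increasing when the batches are i.i.d.\ fair bits.

For $0<\theta<\infty$, existence is known \cite{Chang94,Chang00,Fidler}, and we recall the verification. Put $\Phi(A)=\limsup_t(\theta t)^{-1}\log Ee^{\theta A(0,t)}$ for every flow. Rules (A.0) and (A.1) are immediate. For (A.2), take $r_i>\Phi(A_i)$ with $r_1+r_2<C$. Independence gives
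\[
Ee^{\theta A_1^*(0,t)}\le\sum_{k\ge0}Ee^{\theta[A_1(-k,t)+A_2(-k,0)-Ck]}\le Ke^{\theta r_1t}
\]
for a constant $K$. The same sum with $t=0$ proves (A.3). The values $0$ and $\infty$ are realized in Theorem \ref{t_gen}.
\end{proof}

{\bf Remark:} The proof of (\ref{e_eb}) does not use (A.1). It uses (A.2) only when one of the two flows has constant rate. Effective bandwidth is thus forced by the output rule, together with (A.0) and (A.3).

\subsection{Heavy Tails}

We call $\theta$ the {\em parameter} of the calculus. If it is positive, (\ref{e_eb}) assigns infinite rate to every Markov flow without exponential moments. To study parameter $0$, we use the following relation between functions $f,g\in\bar{\mathcal F}$ and a constant $C\ge1$:
\begin{equation}\label{e_star}
[yf(y)]^{Cx/y}\le x\,g(x)\quad\text{for all large }y\text{ and all }x\ge y.
\end{equation}
Informally, if bursts of size $y$ occur at frequency $f(y)$, then $g$ allows for a run of about $x/y$ of them. The next two lemmas show that such runs do occur and that, together with single large batches, they control overflow.

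\begin{lemma}\label{l_lower}
With $A,c,\delta,G$ as in Section \ref{s_trials}, relation (\ref{e_star}) holds for $f=\nu_{A,c}$, $C=4$ and $g(x)=10G\,\nu_{A,c-\delta}(x/3)$.
\end{lemma}

\begin{proof}
Let $y$ be large and $\ell=G\lceil y\rceil$. By (\ref{e_trial}), one of the first $\lceil y\rceil$ trials has height above $y$ with probability at least $\kappa yf(y)/2$. On that event, Lemma \ref{l_trial} applies with $p=0$. Round its time $s$ down to a multiple of $\lceil y/(2c)\rceil$. This loses at most $y/2$ and leaves at most $8Gc+1$ possible values of $s$. By stationarity, the event
\[
E_y=\{A(0,k)-(c-\delta)k\ge y/2\text{ for some }0\le k\le2\ell\}
\]
has probability at least $\kappa yf(y)/(16Gc+2)$. Since $yf(y)\to0$, we have $\kappa P(E_y)\ge[yf(y)]^2$ for large $y$.

Restart, and stop as soon as the subsequent batches realize $E_y$. Repeat this $n=\lceil x/y\rceil\le2x/y$ times. All attempts succeed with probability at least $[yf(y)]^{2n}\ge[yf(y)]^{4x/y}$. Each success takes at most $2\ell+d\le5Gy$ slots. Its arrivals exceed $c-\delta$ times its duration by at least $y/2-cd>y/3$. So on this event $M_{A,c-\delta}(\lfloor10Gx\rfloor)>x/3$, and Lemma \ref{l_basic}(ii) completes the proof.
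\end{proof}

\begin{lemma}\label{l_upper}
Let $f\in\bar{\mathcal F}$ be positive, right-continuous and integrable, and suppose that (\ref{e_star}) holds. Let $K,\eps>0$. For all large $b$, the i.i.d.\ flow $U$ with tail $Kf(x\vee b)$ has $m_U\le\eps/2$ and
\[
\nu_{U,\eps}(4Cx)\le2Kf(x)+\eps g(x),\qquad x\ge b.
\]
\end{lemma}

\begin{proof}
We use truncation in the manner of Fuk and Nagaev \cite{FN}. Put $Q=8K/\eps$. Take $b$ so large that $Kf(b)\le1$, that (\ref{e_star}) and $yf(y)\le1/2$ hold for $y\ge b$, and that
\begin{equation}\label{e_b}
\sqrt{bf(b)}+e^{Q/2}\int_b^\infty f(y)\,dy+\frac2Q\le\frac{\eps}{2K}.
\end{equation}
In particular $m_U\le\eps/2$. Fix $x\ge b$ and define
\[
\tau=\inf_{b\le y\le x}\frac{-\log[yf(y)]}{y}\in(0,\infty).
\]
Then $yf(y)\le e^{-\tau y}$ on $[b,x]$, and (\ref{e_star}) gives $e^{-C\tau x}\le xg(x)$.

Let $\tilde U$ have the capped batches $\tilde u=u\wedge x$. We have
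\[
Ee^{\tau\tilde u/2}=1+\frac{\tau K}{2}\int_0^xe^{\tau y/2}f(y\vee b)\,dy.
\]
The range $y\le b$ contributes at most the first term of (\ref{e_b}) to the integral. The range $b<y\le Q/\tau$ contributes at most the second. On the rest, the integrand is at most $(\tau/Q)e^{-\tau y/2}$, which contributes at most the third. Hence $Ee^{\tau(\tilde u-\eps)/2}\le1$. Kingman's martingale inequality \cite{Kingman} now gives $P\{W_{\tilde U,\eps}(0)>z\}\le e^{-\tau z/2}$.

By Wald's identity, the excursions of $U$ and $\tilde U$ at rate $\eps$ have mean length at most $\eps/(\eps-m_U)\le2$. An excursion of height above $2z$ spends at least $z/\eps$ slots above $z$. The renewal reward formula therefore gives
\[
\frac{z}{2\eps}\,\nu_{\tilde U,\eps}(2z)\le P\{W_{\tilde U,\eps}(0)>z\}\le e^{-\tau z/2}.
\]
Taking $z=2Cx$ yields $\nu_{\tilde U,\eps}(4Cx)\le\eps g(x)$. The two excursions coincide unless that of $U$ contains a batch above $x$. By Wald's identity again, this has probability at most $2Kf(x)$.
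\end{proof}

\begin{lemma}\label{l_small}
Let $\Phi$ be a calculus and $A$ a Markov flow with $\Phi(A)<c$. Suppose that $f=\nu_{A,c}$ is positive, and let $K,\eps>0$. For all large $b$, the i.i.d.\ flow $U$ with tail $Kf(50(x\vee b))$ satisfies $\Phi(U)\le\eps$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\Phi(A)<c-\delta$, and put $f_1=\nu_{A,c-\delta}\ge f$. Take $G$ from Lemma \ref{l_lower}, and take $\kappa_1$ from Theorem \ref{t_comp} for the rate $c-\delta$. Choose an integer $n\ge(4K+10G\eps)/\kappa_1$.

Let $U_0$ be i.i.d.\ with tail $(2K/n)f(x\vee50b)$. For large $b$, Lemmas \ref{l_lower} and \ref{l_upper} give $m_{U_0}<\eps/n$ and $\nu_{U_0,\eps/n}(16x)\le\kappa_1f_1(x/3)$ for large $x$. Dividing the batches by $50$, we obtain
\[
\nu_{U_0/50,\ \eps/(50n)}(x)\le\kappa_1f_1(50x/48)\quad\text{for large }x.
\]
An i.i.d.\ flow has one state and the same law as its reversal. So Theorem \ref{t_comp} gives $\Phi(U_0/50)\le\eps/n$. By (A.1), the sum of $n$ independent copies of $U_0/50$ has rate at most $\eps$. Once $2Kf(50b)\le1$, its tail is at least $Kf(50(x\vee b))$. It then dominates a copy of $U$ slot by slot, and (A.0) applies.
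\end{proof}

\begin{theorem}\label{t_heavy}
{\bf (Heavy tails)} Let $\Phi$ be a calculus, and let $A$ and $A'$ be Markov flows.
\begin{itemize}
\item[(i)] If the parameter of $\Phi$ is $0$, $\Phi(A)<\infty$ and $\bar F_{A'}(x)=O(\bar F_A(100x))$, then $\Phi(A')=m_{A'}$.
\item[(ii)] If $\bar F_A$ is positive and $\bar F_A(x)=O(\bar F_A(2x))$, as for a regularly varying tail, then $\Phi(A)\in\{m_A,\infty\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If the batches of $A'$ are bounded, use Theorem \ref{t_eb}. Otherwise take $c>\Phi(A)$ and $f=\nu_{A,c}$. By Lemma \ref{l_basic}(i), $f$ is positive, and there is $K$ such that the batch tail of $A'$ in every state is at most $Kf(50x)$ for large $x$. Given $\eps>0$, take a large $b$ and the flow $U$ of Lemma \ref{l_small}.

Let $A''$ be driven by the chain of $A'$, with each batch law conditioned on $[0,b]$. Then $\Phi(A'')=m_{A''}\le m_{A'}$. Generate $U$ by its quantile function from i.i.d.\ uniform variables, independent of $A''$ and its chain. Let $\tilde a(t)$ be obtained from the same uniform variable, using the quantile function of the batch law of $A'$ in the current state.

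Set $a'(t)=\tilde a(t)$ if $\tilde a(t)>b$, and $a'(t)=a''(t)$ otherwise. This process has the law of $A'$, and the tail comparison gives $a'(t)\le a''(t)+u(t)$. By (A.0) and (A.1), $\Phi(A')\le m_{A'}+\eps$. Together with (\ref{e_mean}), this proves (i).

(ii) Such a tail is eventually bounded below by a negative power of $x$, so $\rho_A(\theta)=\infty$ for $\theta>0$. If $\Phi(A)<\infty$, the parameter is therefore $0$, and (i) applies with $A'=A$.
\end{proof}

\section{General Case Analysis}\label{s5}

\subsection{Traffic Model}

The m.b.c model of \cite{Jiang}, with the curve $rt$, requires $P\{M_{A,r}(t)>x\}\le h(x)$ for all $t$. Lemma \ref{l_basic}(ii) suggests adding a term proportional to $t$.

\begin{definition}
A {\em tail class} is a non-empty set $\T\subset\bar{\mathcal F}$ that contains every $g\in\bar{\mathcal F}$ for which $g(x)=O(f_1(x/2)+f_2(x/2))$ with some $f_1,f_2\in\T$. It is {\em admissible} if
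\begin{itemize}
\item[(i)] its members are integrable, and at least one is everywhere positive;
\item[(ii)] for every $f\in\T$ there are $g\in\T$ and $C\ge1$ satisfying (\ref{e_star}).
\end{itemize}
\end{definition}

The exponentially decaying functions form an admissible class. So do the functions that are $O(x^{-\alpha})$ for a fixed $\alpha>1$, since $y^{-1}\log y$ is eventually decreasing. The functions that eventually vanish form the smallest tail class $\T_0$, which is not admissible.

\begin{definition}\label{d_T}
Let $\T$ be a tail class. A finite non-negative stationary process $X$ is {\em $\T$-bounded} if $X(-t)/t\to0$ almost surely as $t\to\infty$, and if there are $f\in\T$ and $h\in\bar{\mathcal F}$ with $h(x)\to0$ such that
\begin{equation}\label{e_model}
P\Big\{\max_{0\le s\le t}X(s)>x\Big\}\le h(x)+t\,f(x),\qquad t,x\ge0.
\end{equation}
For any flow $A$, let $\Phi_\T(A)=\inf\{r\ge0:W_{A,r}\text{ is $\T$-bounded}\}$.
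\end{definition}

\begin{lemma}\label{l_exist}
For every tail class $\T$, the function $\Phi_\T$ is a general case calculus.
\end{lemma}

\begin{proof}
Constants are $\T$-bounded. So are sums of $\T$-bounded processes, by splitting $x$ in half, and so are smaller non-negative stationary processes.

If $X$ is $\T$-bounded, so is $X^\eps$. Indeed, if $\eta<\eps$ and $X(-v)\le\eta v$ for all $v\ge t$, then $X^\eps(-t)\le\eta t$. Thus $X^\eps$ is finite and has the required growth. Also, the maximum of $X^\eps$ on $[0,t]$ is the larger of $X^\eps(0)$ and the maximum of $X$ there. So it suffices to add $P\{X^\eps(0)>x\}$ to $h(x)$.

Rules (A.0) and (A.3) are now immediate. For $r_i>\Phi_\T(A_i)$, put $X=W_{A_1,r_1}+W_{A_2,r_2}$. Then $W_{A_1+A_2,r_1+r_2}\le X$, which gives (A.1). If $r_1+r_2<C$, every output satisfies $A_1^*(s,t)\le A_1(s,t)+X(s)$. Hence $W_{A_1^*,r_1+\eps}\le W_{A_1,r_1}+X^\eps$, which gives (A.2).
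\end{proof}

{\bf Remark:} These models also have a matching server model. For a stationary service process $S(s,t)$ with $S(t,t)=0$, in the sense of \cite{Chang00}, require that $V_{S,R}(t)=\sup_{s\le t}[R(t-s)-S(s,t)]$ be $\T$-bounded. With $\otimes$ denoting (min,\,+) convolution,
\[
V_{S^1\otimes S^2,R-\eps}\le V_{S^1,R}^\eps+V_{S^2,R},\qquad V_{S-A,R-r}\le V_{S,R}+W_{A,r}.
\]
These give (P.2) and (P.4). For $r\le R$, the backlog is at most $W_{A,r}+V_{S,R}$, which gives (P.3) and (P.5) as above.

\subsection{Classification}

\begin{theorem}\label{t_gen}
{\bf (General case)} Let $\Phi$ be a general case calculus. Exactly one of the following holds.
\begin{itemize}
\item[(a)] $\Phi(A)=\rho_A(\infty)$ for every Markov flow $A$.
\item[(b)] There is a unique admissible tail class $\T$ such that every Markov flow $A$ satisfies
\begin{equation}\label{e_gen}
\Phi(A)=\begin{cases}m_A&\text{if }\bar F_A\in\T,\\ \infty&\text{otherwise.}\end{cases}
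\end{equation}
\end{itemize}
Conversely, $\Phi_{\T_0}$ satisfies (a), and for every admissible $\T$ the calculus $\Phi_\T$ satisfies (b) with that class.
\end{theorem}

\begin{proof}
{\em The parameter.} Let $A$ consist of i.i.d.\ fair bits. The general form of (A.1) gives $\Phi(2A)\le2\Phi(A)$. By (\ref{e_eb}), this says $\rho_A(2\theta)\le\rho_A(\theta)$. Hence $\theta\in\{0,\infty\}$. If $\theta=\infty$, we have (a). This flow also shows that (a) and (b) exclude each other.

{\em The class.} Suppose $\theta=0$. Let $\T$ consist of all $f\in\bar{\mathcal F}$ with $f=O(\bar F_U)$ for some i.i.d.\ flow $U$ of finite mean with $\Phi(U)<\infty$. These flows are closed under independent sums and under doubling, so $\T$ is a tail class. Its members are integrable, and it contains $e^{-x}$ by (\ref{e_eb}).

If $\bar F_A\in\T$, then $\bar F_A(x)=O(\bar F_{100U}(100x))$ with $\Phi(100U)<\infty$. Theorem \ref{t_heavy}(i) gives $\Phi(A)=m_A$. In the other direction, every Markov flow satisfies
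\begin{equation}\label{e_nuT}
\Phi(A)<c\quad\Longrightarrow\quad\nu_{A,c}\in\T.
\end{equation}
This is trivial if $\nu_{A,c}$ eventually vanishes. Otherwise it follows from Lemma \ref{l_small} and closure of $\T$ under dilation. Since $\bar F_A(x)\le\nu_{A,c}(x/2)$ for $x\ge2c$, a Markov flow of finite rate has $\bar F_A\in\T$. This proves (\ref{e_gen}).

{\em Admissibility.} Let $f=O(\bar F_U)$ with $U$ as above, and take $c-\delta>\Phi(2U)$ with $\delta>0$. Put $\nu=\nu_{2U,c}$. By Lemma \ref{l_basic}(i), $f=O(\nu)$ and $y\nu(y)\to0$. Hence $yf(y)\le[y\nu(y)]^{1/2}$ for large $y$. Lemma \ref{l_lower} gives (\ref{e_star}) for $f$, with $C=8$ and $g(x)=10G\nu_{2U,c-\delta}(x/3)$. By (\ref{e_nuT}), $g\in\T$.

{\em Uniqueness.} For any integrable $f\in\bar{\mathcal F}$, the right-continuous version of $\min\{1,f(x/2)\}$ is the tail of an i.i.d.\ flow of finite mean. For large $x$, it lies between $f(x)$ and $f(x/2)$. An admissible class is therefore determined by the i.i.d.\ tails that it contains, and (\ref{e_gen}) determines those tails.

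{\em Realization.} Fair bits have arbitrarily long runs of ones. For this flow, $\sup_{t\ge0}W_{A,r}(t)=\infty$ almost surely whenever $r<1$. So $\Phi_{\T_0}(A)=1$, and $\Phi_{\T_0}$ satisfies (a).

Let $\T$ be admissible, and let $U$ be i.i.d.\ with finite mean. We show that $\Phi_\T(U)<\infty$ if and only if $\bar F_U\in\T$.

Suppose $\bar F_U\in\T$. If the batches are bounded, the rate is finite. Otherwise let $U'$ keep only the batches larger than $b$. For large $b$, Lemma \ref{l_upper} with $K=\eps=1$ gives $m_{U'}<1$ and $\nu_{U',1}\in\T$. Moreover,
\[
\max_{0\le s\le t}W_{U',1}(s)\le W_{U',1}(0)+M_{U',1}(t).
\]
By Lemma \ref{l_basic}(ii) and (iii), $W_{U',1}$ is $\T$-bounded. Hence $\Phi_\T(U)\le b+1$.

Suppose next that $W_{U,r}$ satisfies (\ref{e_model}), and put $p=\bar F_U(x+r)$. Then $1-(1-p)^t\le h(x)+tf(x)$. If $p>0$, take $t=\lceil1/p\rceil\le2/p$. For large $x$, this gives $p\le4f(x)$. Hence $\bar F_U\in\T$.

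Since $\T$ contains a positive function, $\Phi_\T$ is finite on some unbounded i.i.d.\ flow. It therefore satisfies (b), and the uniqueness argument identifies its class as $\T$.
\end{proof}

{\bf Remark:} Calculi that agree on Markov flows need not agree on all flows. Choose an unbounded random integer $n$ once, and send a batch of size $n$ every $n$ slots with uniform phase. This non-ergodic flow has rate $1$ under $\Phi_{\T_0}$ and infinite rate under the deterministic calculus. Both calculi satisfy (a).

\subsection{Comparison and Other Related Work}

Table \ref{tbl} places some familiar models in the classification. Bounding functions are required to tend to zero.

\begin{table}[htb]
\caption{Rates assigned to Markov flows}\label{tbl}
\begin{center}\small
\begin{tabular}{|l|c|c|l|}
\hline
Traffic model & General case & Parameter & Rate\\\hline\hline
Deterministic \cite{Cruz}, m.b.c \cite{Jiang} & yes & $\infty$ & sustained peak\\\hline
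$(\sigma(\theta),\rho(\theta))$, $\theta$ fixed \cite{Chang94} & no & $\theta$ & $\rho_A(\theta)$\\\hline
Exponentially bounded \cite{YS} & yes & $0$ & mean if light-tailed, else $\infty$\\\hline
Virtual-backlog-centric \cite{gSBB} & yes & $0$ & mean\\\hline
\end{tabular}
\end{center}
\end{table}

The closest result in network calculus is that of Ciucu and Schmitt \cite{CS}, who exposed the degeneracy of the m.b.c model. In particular, the conversion of moment bounds into m.b.c curves in Section 5 of the preprint \cite{Jiang} fails, and we have not used it. Theorems \ref{t_eb} and \ref{t_gen} apply to every model obeying Definition \ref{d_calc}. We know of no earlier classification of this kind.

Effective bandwidth is classically derived from a prescribed exponential decay of the overflow probability \cite{KWC,GW}. Conditions for its preservation across servers are given in \cite{Chang94,VCW}. Theorem \ref{t_eb} is a converse: no decay rate is prescribed, and preservation across servers produces one.

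The closest axiomatic result that we know is due to Mu, Pomatto, Strack and Tamuz \cite{MPST}. They show that every monotone statistic of bounded random variables that fixes constants and is additive for independent sums is a mixture of normalized cumulant generating functions. Our theorem concerns processes and assumes no additivity. Its output rule leaves a single parameter in place of a mixture.

The construction in Lemma \ref{l_exist} uses known ideas. Small rate corrections are the basis of the concatenation theorem in \cite{CBL}, and discounted versions of the m.b.c model appear in \cite{JL}. The new point is that the models (\ref{e_model}) exhaust the general case on Markov flows.

\section{Conclusions}\label{s6}

The basic properties of a stochastic network calculus largely determine the rates that it assigns to Markov flows. Under the rules of Definition \ref{d_calc}, all such flows with all exponential moments receive their effective bandwidth at one common parameter. If the rules must hold under arbitrary dependence, the calculus assigns sustained peak rates, or it assigns mean rates on an admissible class of tails and infinity elsewhere. The m.b.c model, extended by a term linear in the time horizon, realizes every general case possibility.

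Three questions remain. In the independent case, our results do not fix the rate of a flow whose exponential moments end exactly at the parameter, apart from the cases in Theorem \ref{t_heavy}. Flows with long-range dependent modulation are not covered. Finally, we have not determined whether the classification survives when the output rule is required only for non-anticipating, work-conserving servers.

\begin{thebibliography}{99}\small
\bibitem{Chang94} C.-S. Chang. Stability, queue length, and delay of deterministic and stochastic queueing networks. {\em IEEE Trans. Automatic Control}, 39(5), 1994.
\bibitem{Chang00} C.-S. Chang. {\em Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{CBL} F. Ciucu, A. Burchard, and J. Liebeherr. Scaling properties of statistical end-to-end bounds in the network calculus. {\em IEEE Trans. Information Theory}, 52(6), 2006.
\bibitem{CS} F. Ciucu and J. Schmitt. Perspectives on network calculus: No free lunch, but still good value. In {\em Proc. ACM SIGCOMM}, 2012.
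\bibitem{Cruz} R. L. Cruz. A calculus for network delay, Parts I and II. {\em IEEE Trans. Information Theory}, 37(1), 1991.
\bibitem{DZ} A. Dembo and O. Zeitouni. {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998. Sections 2.3 and 3.1.
\bibitem{VCW} G. de Veciana, C. Courcoubetis, and J. Walrand. Decoupling bandwidths for networks: A decomposition approach to resource management. In {\em Proc. IEEE INFOCOM}, 1994.
\bibitem{Doob} J. L. Doob. Note on probability. {\em Annals of Mathematics}, 37(2), 1936.
\bibitem{Fidler} M. Fidler. An end-to-end probabilistic network calculus with moment generating functions. In {\em Proc. IWQoS}, 2006. arXiv:cs/0507004.
\bibitem{FN} D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. {\em Theory of Probability and Its Applications}, 16(4), 1971.
\bibitem{GW} P. W. Glynn and W. Whitt. Logarithmic asymptotics for steady-state tail probabilities in a single-server queue. {\em J. Applied Probability}, 31A, 1994.
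\bibitem{Jiang} Y. Jiang. Analysis of stochastic service guarantees in communication networks: A basic calculus. arXiv:cs/0511008, 2005. See also: A basic stochastic network calculus. In {\em Proc. ACM SIGCOMM}, 2006.
\bibitem{JL} Y. Jiang and Y. Liu. {\em Stochastic Network Calculus}. Springer, 2008.
\bibitem{KWC} G. Kesidis, J. Walrand, and C.-S. Chang. Effective bandwidths for multiclass Markov fluids and other ATM sources. {\em IEEE/ACM Trans. Networking}, 1(4), 1993.
\bibitem{Kingman} J. F. C. Kingman. A martingale inequality in the theory of queues. {\em Proc. Cambridge Philosophical Society}, 60, 1964.
\bibitem{NetCal} J.-Y. Le Boudec and P. Thiran. {\em Network Calculus}. Springer, 2001.
\bibitem{LBC} J. Liebeherr, A. Burchard, and F. Ciucu. Delay bounds for networks with heavy-tailed and self-similar traffic. arXiv:0911.3856, 2009.
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, and O. Tamuz. Monotone additive statistics. arXiv:2102.00618, 2021.
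\bibitem{SS} D. Starobinski and M. Sidi. Stochastically bounded burstiness for communication networks. {\em IEEE Trans. Information Theory}, 46(1), 2000.
\bibitem{YS} O. Yaron and M. Sidi. Performance and stability of communication networks via robust exponential bounds. {\em IEEE/ACM Trans. Networking}, 1(3), 1993.
\bibitem{gSBB} Q. Yin, Y. Jiang, S. Jiang, and P. Y. Kong. Analysis on generalized stochastically bounded bursty traffic for communication networks. In {\em Proc. IEEE LCN}, 2002.
\end{thebibliography}

\end{document}
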